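# Attributing Hacks from Late and Incomplete Blacklists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blacklist reports only some hacked websites, reports them late, and never names the vulnerability that was used. We show that this is nevertheless enough to attribute hacks. We work in the additive hazard model with coefficients of bounded variation. Each vulnerability has its own unknown detection probability and its own unknown delay law, the laws being of comparable order at lag zero. If three features that are under attack from the start occur in all eight combinations, then listing dates determine their hazards and delay laws nonparametrically. Each further feature costs two more site types. Two features alone do not suffice. When each hazard is constant for a short time after its onset, a minimum distance estimator attains the $L^1$ rate $n^{-1/(2\beta+3)}$ without knowing the order $\beta$ of the delays. This rate cannot be improved, even by an estimator that is given the delay laws and the cause of every listing.

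## 1 Introduction

A hacked website rarely announces the fact. Some time later a crawler may notice, and the site appears on a blacklist. An analyst who wants to know which vulnerability is being exploited, and since when, has only this date and the software that the site was running.

Liu et al. [1] approach the problem with an additive hazard model that has one function of bounded variation per feature. They point out that blacklists can be incomplete and slow, and are silent about causes. Their likelihood, however, treats a site that is never listed as unhacked, and a listed site as clean until the start of its censoring interval.

This matters for attribution. If a fraction $p_j$ of the hacks through vulnerability $j$ is caught at once, then early listings reflect $p_jw_j$ rather than the hazard $w_j$. A conspicuous minor exploit can then outrank a quiet major one. Delays similarly blur the dates of campaigns. It appears that forensic data are needed to separate the behavior of the attackers from that of the blacklist.

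We prove that they are not needed. The reason is an assumption already made in [1]: the first attacker to take a site keeps the others out. An unlisted hack therefore leaves a trace, because it suppresses listings that other vulnerabilities would have produced. This trace determines the hazards, the delay laws and the fraction of hacks that is missed (Theorem 3). It does so stably (Theorem 5), so that not knowing the blacklist costs nothing in the minimax rate (Theorems 6 and 7).

**Related work.** Recovering an incidence curve from delayed reports is the back-calculation problem of epidemiology [3], where the delay law is supplied from outside. Optimal deconvolution rates are known when the kernel is given [4, 5] or separately measured [6]. Recent survival models with reporting delays observe the true event time once a report arrives [7]. Masked causes have been handled through follow-up diagnoses [8] or through exposures [9]. Heckman and Honoré [10] identify competing risks from covariates and behavior near time zero, with times and causes observed.

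The closest blind results come from auctions. An unknown additive shock can be removed from an order statistic by varying the number of bidders [11], or by observing two order statistics jointly [12]. Unknown noise can also be removed from dependent multivariate signals [13]. In our problem each unit yields at most one number, and its noise is drawn from one of several unknown laws according to a cause that is never seen. We know of no earlier identification theorem or rate in this setting. The threshold of three features recalls the one for nonparametric mixtures [14], although the mechanism is different.

## 2 Background

### 2.1 Hazard Regression

There are causes $0,1,\dots,d$, and cause $0$ threatens every site. The *type* of a site is its set of features $A\subseteq\{1,\dots,d\}$. Put $\bar A=A\cup\{0\}$. Cause $j$ has a hazard $w_j\ge0$ on $[0,\infty)$, which is right-continuous and of bounded variation. Write
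$$S_j(t)=e^{-\int_0^tw_j},\qquad F_j=1-S_j,\qquad S_A=\prod_{j\in A}S_j,\qquad F_A=\prod_{j\in A}F_j .$$
Sites are independent and clean at time $0$. In the additive model [1, 2], a site of type $A$ is hacked at time $\tau$ through cause $J=j\in\bar A$ with density $w_jS_{\bar A}$.

### 2.2 Blacklists

Given $(\tau,J)$, the site is listed after a delay with law $G_J$. Each $G_j$ is a sub-probability measure on $[0,\infty)$, whose missing mass is the chance of never being listed. We observe the type, and the listing date $Y$ if $Y<T$. Neither $\tau$ nor $J$ is observed. The listing density is
$$h_A=\sum_{j\in\bar A}G_j*(w_jS_{\bar A})\quad\text{on }[0,T).\tag{2.1}$$

### 2.3 Convolution on an Interval

Functions are right-continuous and vanish on the negative axis. Identities are understood on $[0,T)$. The Stieltjes measure $du$ includes the atom $u(0)$ at zero, so that $M*u=m*du$ when $m(t)=M([0,t])$. We write $\|u\|_t=\int_0^t|u|$ and $\widetilde G(p)=\int e^{-pt}G(dt)$.

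We use Titchmarsh's theorem [19] in the following form. If $G\ge0$ is finite, $0\in\operatorname{supp}G$, $u$ is integrable and $G*u=0$ a.e. on $[0,T)$, then $u=0$ a.e. on $[0,T)$.

## 3 Attributing Hacks with an Unknown Blacklist

### 3.1 Identification

Let $d\ge3$. Let $\mathcal A$ consist of the eight subsets of $\{1,2,3\}$, together with $\{k\}$ and $\{1,k\}$ for each $k\ge4$. This gives $2d+2$ observable curves for $2d+2$ unknown functions. Sites of other types may be present but are not needed.

**Definition 1 (Sharp onsets).** The hazards have *sharp onsets* if $w_1>0$ everywhere and there are $s_j\in[0,\infty]$, with $s_0=\dots=s_3=0$, such that $w_j=0$ on $[0,s_j)$ and $w_j(s_j)>0$ whenever $s_j<\infty$.

Thus three old vulnerabilities are under attack when the study begins. The others go live abruptly at unknown dates, or never.

**Definition 2 (Comparable delays).** The delays are *comparable* if $G_j=G*M_j$ for all $j$. Here $G$ is a sub-probability measure with $0\in\operatorname{supp}G$, and each $M_j$ is a finite signed measure with $g_j:=M_j(\{0\})>0$.

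Neither $G$ nor the $M_j$ are known. The definition covers:

- $G_j=p_jG$, with detection probabilities $p_j>0$ and any $G$ as above, however smooth or irregular;
- any laws that each have an atom at zero;
- any laws with densities $q_j$ of bounded variation and $q_j(0)>0$ (take $G=\mathrm{Exp}(1)$ and $M_j=dq_j+q_j\,dt$);
- any of these followed by a common lag whose support contains $0$.

**Theorem 3 (Identification).** *Among models with sharp onsets and comparable delays, the densities $(h_A)_{A\in\mathcal A}$ on $[0,T)$ determine every $w_j$ on $[0,T)$ and every $G_j$ on $[0,T-s_j)$.*

Longer lags do not enter (2.1), so nothing more could be determined. In particular, the data determine both kinds of attribution. One is the probability $G_j*(w_jS_{\bar A})(t)/h_A(t)$ that a listing at time $t$ is due to cause $j$. The other is the probability $\int_0^tw_jS_{\bar A}$ of a hack through $j$ by time $t$, listed or not.

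The proof is in the appendix. It turns the difference of two models into a Volterra system, which is regular for $t>0$ and degenerate at $t=0$, where attackers have not yet competed. A second solution could branch off there like $t^z$, but only if
$$g_0z+\sum_{l=1}^3g_l\,\frac{g_0z+g-g_l}{g_lz+g-g_l}=0,\qquad g=g_1+g_2+g_3 .\tag{3.1}$$
The left side has positive real part whenever $\operatorname{Re}z\ge0$. This is why the theorem has no exceptional parameter values.

**Comparison to the Cox model.** With a single delay law, the same method needs only one binary covariate. The next statement is a survival counterpart of the auction result [11].

**Proposition 4.** *Let two groups have hazards $w$ and $\rho w$, where $0<\rho\ne1$, $w$ has bounded variation and $w(0)>0$. Let them share a sub-probability delay law $G$ with $0\in\operatorname{supp}G$. Then the two listing densities determine $\rho$, and determine $w$ and $G$ on $[0,T)$.*

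### 3.2 Stability

Fix $L\ge2$ and $0<t_0<T_1<T$. Let $\mathcal W$ be the set of hazards with sharp onsets such that

- $w_j(0)+\mathrm{TV}(w_j)\le L$ for all $j$, and $w_1\ge1/L$;
- $w_j$ is constant and at least $1/L$ on $[s_j,s_j+t_0)$ whenever $s_j<\infty$.

After this initial stretch the hazards may jump or drift freely within these bounds. Step functions with finitely many knots, as fitted in [1], always have such a stretch. Let $\Theta$ be the set of pairs $(w,M)$ with
$$w\in\mathcal W,\qquad 1/L\le g_j\le L,\qquad |M_j|((0,t])\le Lt\quad\text{for all }j,t .$$

The common factor $G$ can be eliminated. Put
$$\varphi_A=\sum_{j\in\bar A}M_j*(w_jS_{\bar A}),\qquad\text{so that } h_A=G*\varphi_A .$$
Primes will always denote a second model. For a candidate $(w',M')$,
$$h_A*d\varphi'_\emptyset-h_\emptyset*d\varphi'_A=G*R_A,\qquad R_A:=\varphi_A*d\varphi'_\emptyset-\varphi_\emptyset*d\varphi'_A .\tag{3.2}$$
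The left side can be evaluated without knowing $G$, and it vanishes at the truth. This is the cross-relation of blind channel identification [15]. The new fact is that it controls the hazards globally.

**Theorem 5 (Stability).** *There is $C=C(d,L,t_0,T_1,T)$ such that any two members of $\Theta$ satisfy*
$$\sum_{j=0}^d\|w_j'-w_j\|_{T_1}\le C\sum_{A\in\mathcal A}\|R_A\|_T .$$

### 3.3 Estimation

Observe $n$ sites of each type in $\mathcal A$. Let $\widehat H_A$ put mass $1/n$ at each observed listing date of type $A$. Fix a probability density $\kappa\in C^\infty(\mathbb R)$ with support $[0,1]$, and put $\kappa_b=b^{-1}\kappa(\cdot/b)$. In the spirit of multiscale residual criteria [16], we test (3.2) at all dyadic scales $b=2^{-i}\in[1/n,1]$:
$$Q(w',M')=\max_{A,\,b}\ \sqrt{nb}\,\Big\|\kappa_b*\big(\widehat H_A*d\varphi'_\emptyset-\widehat H_\emptyset*d\varphi'_A\big)\Big\|_{L^2[0,T)} .$$

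Let $(\widehat w,\widehat M)\in\Theta$ satisfy $Q\le\inf_\Theta Q+1$. Since $Q$ is continuous in $(\varphi'_A)$ for the $L^1$ norm, the first such point of a fixed dense sequence is a measurable choice. The estimator uses $L$ and $t_0$, but nothing about $G$.

**Theorem 6 (Adaptive upper bound).** *Suppose the delays are comparable and $(w,M)\in\Theta$. If $|\widetilde G(p)|\ge\gamma|p|^{-\beta}$ on $\operatorname{Re}p\ge1$ for some $\beta\ge0$ and $\gamma>0$, then*
$$\mathbb E\sum_{j=0}^d\|\widehat w_j-w_j\|_{T_1}\le C\,n^{-1/(2\beta+3)},$$
*where $C$ depends only on $d,L,t_0,T_1,T,\beta,\gamma,\kappa$. For every other $G$ allowed by Definition 2, the left side still tends to zero.*

**Theorem 7 (Oracle lower bound).** *Fix any comparable delays with $\widetilde G(i\xi)=O(|\xi|^{-\beta})$ as $|\xi|\to\infty$. Suppose that all $G_j$ are known and that each listing also reveals its cause. Then there is $c>0$ such that, for all $n$,*
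$$\inf_{\widehat w}\sup_{w\in\mathcal W}\mathbb E\sum_{j=0}^d\|\widehat w_j-w_j\|_{T_1}\ge c\,n^{-1/(2\beta+3)} .$$

**Remark 8 (Matching rates).** Both conditions on $\widetilde G$ hold for a gamma law of shape $\beta$. They hold with $\beta=0$ for $G=\delta_0$, giving the rate $n^{-1/3}$. A periodic crawl with a uniformly random phase produces a uniform delay. This form of interval censoring has $\beta=1$ and rate $n^{-1/5}$.

**Remark 9 (Many features).** Feature $k$ involves only ten types. Running the estimator on those types alone gives the bound of Theorem 6 for $w_k$, with a constant that does not depend on $d$.

## 4 Limits of Attribution

**Example 10 (Two features do not suffice).** Let $d=2$ and observe all four types. For $|\epsilon|\le1/2$, take constant hazards $w_0=1$, $w_1=1+\epsilon$ and $w_2=1-\epsilon$. With $h(t)=e^{-t}-e^{-2t}$, take the delay densities
$$q_0=\tfrac12e^{-t},\qquad q_1=\frac{q_0+\epsilon h}{1+\epsilon},\qquad q_2=\frac{q_0-\epsilon h}{1-\epsilon}.$$
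They are nonnegative, smooth, positive at zero and of mass $1/2$. For constant hazards,
$$\widetilde h_A=\Big(\sum_{j\in\bar A}w_j\widetilde q_j\Big)\Big/\Big(p+\sum_{j\in\bar A}w_j\Big).$$
Since $2\widetilde q_0=(p+2)\widetilde h$, we get $h_{\{1\}}=h_{\{2\}}=h$. The parameter $\epsilon$ also cancels from $h_{\{1,2\}}$. So the law of the data stays fixed while $w_1/w_2$ ranges over $[1/3,3]$.

**Example 11 (The delays need some condition).** Let $w_0\equiv1$, $G_0=\delta_0$, and $G_j=\mathrm{Exp}(1)$ for $j\ge1$. An unlisted site is then listed at rate one, whether or not it has been hacked. Hence $h_A=e^{-t}$ for every $A$, whatever $w_1,\dots,w_d$ are.

**Example 12 (Uniform rates need some condition at the onset).** Add to Example 10 a third feature with $w_3=1_{[0,\eta)}$ and $G_3=G_0$. Theorem 3 now applies, but the laws of one site for different $\epsilon$ are within $2\eta$ in total variation. Letting $\eta\to0$ shows that, for large $L$, the minimax risk would not tend to zero if $t_0=0$ were allowed.

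## 5 Conclusion

Competition between attackers lets one calibrate a blacklist from its own output. Three crossed features separate the hazards from cause-specific delays and omissions, and the hazards can then be estimated at the rate available to an analyst who knows the blacklist. Two questions remain open. Our estimator solves a nonconvex problem, and we give no efficient algorithm for it. We also do not know the minimax rate when the hazards are only smooth, rather than constant, just after their onsets.

## References

[1] Z. Liu, A. Smola, K. Soska, Y.-X. Wang, Q. Zheng, J. Zhou. Attributing hacks. arXiv:1611.03021, 2016.

[2] O. Aalen. A linear regression model for the analysis of life times. *Stat. Med.* 8, 1989.

[3] R. Brookmeyer, M. Gail. A method for obtaining short-term projections and lower bounds on the size of the AIDS epidemic. *JASA* 83, 1988.

[4] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19, 1991.

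[5] F. Abramovich, M. Pensky, Y. Rozenholc. Laplace deconvolution with noisy observations. *Electron. J. Stat.* 7, 2013.

[6] T. Vareschi. Noisy Laplace deconvolution with error in the operator. arXiv:1303.7437.

[7] Y. Shikuri, H. Fujisawa. Learning survival models with right-censored reporting delays. arXiv:2510.04421.

[8] B. Flehinger, B. Reiser, E. Yashchin. Survival with competing risks and masked causes of failures. *Biometrika* 85, 1998.

[9] W. Meng, J. Max, F. Vaida. Modeling risks with masked causes and variable exposure. arXiv:2611.18889.

[10] J. Heckman, B. Honoré. The identifiability of the competing risks model. *Biometrika* 76, 1989.

[11] C. Hernández, D. Quint, C. Turansick. Estimation in English auctions with unobserved heterogeneity. *RAND J. Econ.* 51, 2020.

[12] J. Cho, Y. Luo, R. Xiao. Deconvolution from two order statistics. arXiv:2403.17777.

[13] E. Gassiat, S. Le Corff, L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

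[14] P. Hall, X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.* 31, 2003.

[15] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 1995.

[16] A. Nemirovski. *Topics in Non-parametric Statistics.* Saint-Flour lecture notes, Springer, 2000.

[17] G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations.* Cambridge, 1990.

[18] G. Vainikko. Cordial Volterra integral equations 1. *Numer. Funct. Anal. Optim.* 30, 2009.

[19] E. C. Titchmarsh. The zeros of certain integral functions. *Proc. London Math. Soc.* 25, 1926.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## Appendix A. Proofs of Technical Results

### A.1 Tools

The first two lemmas are standard; compare [17] and [18]. Call a family of measures *regular* if, for a common $C$, their atoms at zero lie in $[1/C,C]$ and $|\mu|((0,t])\le Ct$ for all $t$.

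**Lemma 13.**

*(a) A finite signed measure on $[0,T)$ with a positive atom at zero has a convolution inverse of the same kind. Inverses and products of regular families are regular.*

*(b) Let $\nu\ge0$ be finite with $\nu(\{0\})=0$. If $y,u\ge0$ are integrable and $y\le u+\nu*y$, then $\|y\|_T\le C\|u\|_T$. The constant is uniform over measures with $\nu((0,t])\le C_0t$.*

*Proof.* The norm $\int e^{-\sigma t}|\nu|(dt)$ is submultiplicative. If $\nu$ has no atom at zero, this norm tends to zero as $\sigma\to\infty$, and it is at most $C_0/\sigma$ under the linear bound. For large $\sigma$, a Neumann series gives the inverse, and absorption gives (b). If $\mu=a\delta_0+\nu$, then $\mu^{-1}=a^{-1}(\delta_0-\nu*\mu^{-1})$, which gives regularity of inverses. Products are immediate. ∎

**Lemma 14.** *Let $\mathcal Tu(t)=Pu(t)+\int_0^1B(r)u(rt)\,dr$, where $P$ is an invertible matrix and $B$ is a matrix of polynomials. Suppose the symbol $\sigma(z)=P+\int_0^1B(r)r^z\,dr$ is invertible for $\operatorname{Re}z\ge0$. Then $\sup_{(0,t]}|u|\le C\sup_{(0,t]}|\mathcal Tu|$ for all $t$ and all bounded measurable $u$.*

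*Proof.* The rational matrix $\sigma^{-1}-P^{-1}$ vanishes at infinity and has its poles in $\operatorname{Re}z<0$. For $\operatorname{Re}a>0$,
$$(z+a)^{-k}=\frac1{(k-1)!}\int_0^1r^{a-1}(-\log r)^{k-1}r^z\,dr .$$
By partial fractions, $\sigma^{-1}$ is therefore the symbol of an operator $\mathcal S$ of the same form with an integrable kernel. Symbols multiply under composition. So the kernel of $\mathcal{ST}$ has all moments zero, and $\mathcal{ST}$ is the identity. ∎

### A.2 Interaction curves

Put $a_0=w_0S_0$, and $a_j=w_jS_jS_0$ for $j\ge1$. Put also $m_j(t)=M_j([0,t])$ and, for $j\le3$, $\lambda_j=w_j(0)$. Inclusion–exclusion gives
$$\psi_A:=\sum_{B\subseteq A}(-1)^{|B|}\varphi_B=M_0*(a_0F_A)-\sum_{j\in A}M_j*(a_jF_{A\setminus j}).\tag{A.1}$$
Write $\Delta$ for primed minus unprimed. We repeatedly use
$$\Delta(M*u)=\Delta m*du+M'*\Delta u,\tag{A.2}$$
$$\Delta F_0=\int_0^t\Delta a_0,\qquad \Delta F_j=\int_0^t\Big(\frac{\Delta a_j}{S_0'}+\frac{a_j\,\Delta F_0}{S_0S_0'}\Big)\quad(j\ge1).\tag{A.3}$$

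For $k\ge4$, call two models *aligned at $k$* if they share $w_0,w_1,M_0,M_1$ and the onset $s=s_k<T$. In that case we measure calendar time from $s$, leaving the lag variable of $M_j$ and $m_j$ unchanged. Let $f$ be the value of $F_1$ at the onset, and put $E=F_1-f$. Then $E(0)=0$, $\Delta F_k=\int_0^t\Delta a_k/S_0$, and
$$\begin{aligned}\psi_k&=M_0*(a_0F_k)-M_k*a_k,\\ \chi:=\psi_{1k}-f\psi_k&=M_0*(a_0EF_k)-M_1*(a_1F_k)-M_k*(a_kE).\end{aligned}\tag{A.4}$$

**Lemma 15 (Propagation).** *Fix two models and $t_*>0$.*

*(a) The function $y=\sum_{j\le3}(|\Delta a_j|+|\Delta m_j|)$ satisfies*
$$\|y\|_T\le C\Big(\|y\|_{t_*}+\sum_{A\subseteq\{1,2,3\}}\|\Delta\psi_A\|_T\Big).$$

*(b) If the models are aligned at $k$, then $y_k=|\Delta a_k|+|\Delta m_k|$ satisfies*
$$\|y_k\|_{T-s}\le C\big(\|y_k\|_{t_*}+\|\Delta\psi_k\|_{T-s}+\|\Delta\chi\|_{T-s}\big).$$

*The constants are uniform over $\Theta$.*

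*Proof.* (a) Let $\nu$ be the sum of Lebesgue measure, the $|M_j'|$ and the $|d(a_jF_B)|$, for $j\le3$ and $B\subseteq\{1,2,3\}$, all restricted to $(0,T)$. By (A.3), $|\Delta F_j(t)|\le C\|y\|_t$. So (A.2) gives
$$\Delta\big(M_j*(a_jF_B)\big)=1_{\{B=\emptyset\}}\lambda_j\Delta m_j+g_j'F_B\Delta a_j+O(\nu*y).$$
Put $u_0=g_0'\Delta a_0$ and $u_j=g_j'\Delta a_j/F_j$. For $|A|\ge2$ we obtain
$$\Delta\psi_A=F_A\Big(u_0-\sum_{j\in A}u_j\Big)+O(\nu*y).$$

On $[t_*,T)$ the $F_j$ are bounded below. Divide by $F_A$ and subtract each pair equation from the triple equation. This solves for $u_1,u_2,u_3$, and then for $u_0$. The equations with $|A|\le1$ then solve for the $\Delta m_j$. Hence
$$y\le y1_{[0,t_*)}+C\sum_A|\Delta\psi_A|+C\,\nu*y,$$
and Lemma 13(b) applies.

(b) Build $\nu$ from Lebesgue measure, $M_k'$, $da_k$ and $d(a_kE)$. Then (A.4) gives
$$\Delta\chi=-g_k'E\Delta a_k+O(\nu*y_k),\qquad \Delta\psi_k=-a_k(0)\Delta m_k-g_k'\Delta a_k+O(\nu*y_k).$$
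Since $E\ge E(t_*)>0$ beyond $t_*$, we conclude as before.

On $\Theta$, all the lower bounds used are uniform and $\nu((0,t])\le Ct$. ∎

### A.3 Proof of Theorem 3

Take two models with the same listing densities. All $o(\cdot)$ terms refer to $t\downarrow0$.

**Step 1: removing $G$.** The measures $d\varphi_\emptyset$ and $d\varphi_\emptyset'$ have positive atoms at zero. Put $K=d\varphi_\emptyset*(d\varphi'_\emptyset)^{-1}$. From $G*d\varphi_\emptyset=G'*d\varphi'_\emptyset$ we get $G'=G*K$. Replacing $M_j'$ by $K*M_j'$, we may therefore assume $G'=G$. Titchmarsh's theorem and right-continuity now give $\Delta\psi_A=0$ on $[0,T)$ for all $A\in\mathcal A$.

**Step 2: initial values.** Let $j,k\in\{1,2,3\}$ be distinct, and put $\pi_j=g_j\lambda_j$. By (A.1),
$$\psi_j(0)=-\pi_j,\qquad \psi_{jk}(t)/t\to-(\pi_j\lambda_k+\pi_k\lambda_j)=-\pi_j\pi_k\big(g_j^{-1}+g_k^{-1}\big).$$
Three pairwise sums determine three numbers. Hence $g_j'=g_j$ and $\lambda_j'=\lambda_j$ for $j=1,2,3$.

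**Step 3: the equations near zero.** Let $\mathcal J_0$ be the identity, and for $i\ge1$ put
$$\mathcal J_iu(t)=\int_0^1i(1-r)^{i-1}u(rt)\,dr,\qquad\text{so that } u*d(t^i)=t^i\mathcal J_iu .$$
Put $\lambda_B=\prod_{k\in B}\lambda_k$ and $v_j=\Delta a_j/\lambda_j$, and define
$$N_0(t)=\sup_{(0,t]}\big(|\Delta a_0|+|\Delta m_0|\big),\qquad N_1(t)=\sup_{(0,t]}\sum_{j=1}^3\big(|v_j|+|\Delta m_j|\big).$$
The measures $|da_j|$ and $|M'_j|$ give mass $o(1)$ to $(0,t]$. Together with Step 2 and (A.3), this yields four estimates:

- $d(a_jF_B)-\lambda_j\lambda_B\,d(t^{|B|})$ has total variation $o(t^{|B|})$ on $[0,t]$;
- $M_j'*u=g_j'u+o(1)\sup_{[0,t]}|u|$;
- $F_k$ and $F_k'$ are both $\lambda_kt(1+o(1))$ for $k=1,2,3$;
- $\Delta F_k/(\lambda_kt)=\mathcal J_1(v_k+\Delta F_0)+o(1)(tN_0+N_1)$ for $k=1,2,3$.

Insert these in (A.1) and (A.2), and divide by $\lambda_At^{\ell-1}$, where $\ell=|A|$. For each $A\subseteq\{1,2,3\}$ we obtain
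$$t\big(\lambda_0\mathcal J_\ell\Delta m_0+g_0'\Delta a_0\big)-\sum_{j\in A}\Big[\mathcal J_{\ell-1}\Delta m_j+g_jv_j+g_j\sum_{k\in A\setminus j}\mathcal J_1(v_k+\Delta F_0)\Big]=o(1)(tN_0+N_1).\tag{A.5}$$
The term $M_0'*(a_0'\Delta F_A)$ contributes $O(t)(tN_0+N_1)$ and has been absorbed on the right.

**Step 4: $N_1(t)=O(t)$.** Since $N_0$ is bounded, all terms of (A.5) that involve cause $0$ are $O(t)$. Up to errors $o(1)N_1+O(t)$, the equations with $\ell=1$ give $\Delta m_j=-g_jv_j$. Those with $\ell=2$ then give
$$g_j(v_j-\mathcal J_1v_j+\mathcal J_1v_k)+g_k(v_k-\mathcal J_1v_k+\mathcal J_1v_j)=o(1)N_1+O(t).$$

The pointwise part $(g_jv_j+g_kv_k)_{j<k}$ is invertible. The rows of $(z+1)\sigma(z)$ are $(zg_j+g_k)v_j+(zg_k+g_j)v_k$. Up to sign, their determinant is
$$g_1g_2g_3\,(z+1)\big(2z^2+(\Gamma-2)z+2\big),\qquad \Gamma=\sum_{j\ne k}g_j/g_k\ge6 .$$
Its roots are negative. Lemma 14 gives $N_1\le o(1)N_1+O(t)$, as required.

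**Step 5: uniqueness near zero.** By Step 4, the vector $u\in\mathbb R^8$ with entries $\Delta a_0$, $\Delta m_0$, $v_j/t$ and $\Delta m_j/t$ is bounded near zero. Note that $t^{-1}\mathcal J_1\Delta F_0=\frac12\mathcal J_2\Delta a_0$. So (A.5), divided by $t$, reads
$$\mathcal Tu=o(1)\sup_{(0,t]}|u|,$$
with $\mathcal T$ of the form in Lemma 14. Its pointwise part is invertible by the elimination in Lemma 15(a). We show that its symbol is injective for $\operatorname{Re}z\ge0$.

Put $x=z+1$. A null vector of the symbol corresponds to functions
$$\Delta a_0=x\eta t^z,\quad \Delta F_0=\eta t^x,\quad v_j=V_jt^x,\quad \Delta m_0\propto t^z,\quad \Delta m_j\propto t^x$$
that make the left side of (A.5) vanish. We have $\mathcal J_it^z=c_i(z)t^z$, where
$$c_i(z)=\frac{i!}{(z+1)\cdots(z+i)},\qquad c_\ell(z)=\frac{\ell\,c_{\ell-1}(x)}{x}.$$
Put $\theta=g_0'z\eta$. The equations with $\ell=0$ and $\ell=1$ give
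$$\lambda_0\Delta m_0=-g_0'x\eta\,t^z,\qquad \Delta m_j=(\theta-g_jV_j)\,t^x .$$

Define $X_A=\sum_{j\in A}g_jV_j$ and $Z_A=\sum_{j\in A}\sum_{k\in A\setminus j}g_j(V_k+\eta)$, dropping the subscript when $A=\{1,2,3\}$. With $c=c_{\ell-1}(x)$, the remaining equations are
$$(1-c)X_A+\frac{Z_A}{x+1}=g_0'\eta x(1-\ell c).$$
Explicitly,
$$xX_A+Z_A=x\theta\quad(\ell=2),\qquad x(x+3)X+(x+2)Z=x(x+4)\theta\quad(\ell=3).$$
The three pair equations sum to $2xX+Z=3x\theta$. Eliminating $Z$ gives $X=2\theta$.

Put $g=g_1+g_2+g_3$, $\zeta=\eta+V_1+V_2+V_3$ and $D_l=g_lz+g-g_l\ne0$. For the pair $A$ that omits $l$,
$$X_A=2\theta-g_lV_l,\qquad Z_A=(g-g_l)(\zeta-V_l)-X_A .$$
Its equation becomes
$$D_lV_l=(z-1)\theta+(g-g_l)\zeta .$$
Sum over $l$, using $\sum_lD_lV_l=g(\zeta-\eta)+2(z-1)\theta$. This gives $g\zeta=-g\eta-(z-1)\theta$, and therefore
$$V_l=\frac\theta g-\frac{\theta+(g-g_l)\eta}{D_l}.$$
Substituting in $X=2\theta$ yields
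$$\eta\Big[g_0'z+\sum_{l=1}^3g_l\,\frac{g_0'z+g-g_l}{g_lz+g-g_l}\Big]=0 .$$

Each fraction has positive real part, because for $a,b,e>0$ and $\operatorname{Re}z\ge0$,
$$\operatorname{Re}\big[(az+e)(b\bar z+e)\big]=ab|z|^2+e(a+b)\operatorname{Re}z+e^2>0 .$$
Hence $\eta=0$, and then all the other coefficients vanish.

Lemma 14 now gives $\sup_{(0,t]}|u|\le o(1)\sup_{(0,t]}|u|$, so $u=0$ near zero. By Lemma 15(a), $\Delta a_j=\Delta m_j=0$ on $[0,T)$ for $j\le3$. By (A.3), this determines $w_j$ and $G_j=G*M_j$ for these causes.

**Step 6: the other features.** Let $k\ge4$. The curve $\psi_k$ vanishes before $s_k$, and it is nonzero at $s_k$ if $s_k<T$. So either both onsets are at least $T$ and there is nothing to prove, or the models are aligned at $k$.

In the second case, put $N=\sup_{(0,t]}y_k$. We have $E(t)=e_1t(1+o(1))$, where $e_1=a_1(0)/S_0(0)>0$ in the shifted time. Expanding (A.4) as in Step 3, and dividing its second line by $e_1t$, gives
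$$a_k(0)\Delta m_k+g_k'\Delta a_k=o(1)N,$$
$$g_1\mathcal J_1\Delta a_k+a_k(0)\mathcal J_1\Delta m_k+g_k'\Delta a_k=o(1)N .$$
Hence $g_k'\Delta a_k+(g_1-g_k')\mathcal J_1\Delta a_k=o(1)N$. The symbol $(g_k'z+g_1)/(z+1)$ has no zero with $\operatorname{Re}z\ge0$. By Lemma 14, $N=0$ near zero. By Lemma 15(b), $y_k=0$ on $[0,T-s_k)$. ∎

### A.4 Proof of Proposition 4

Let $S=e^{-\int w}$, $f=wS$ and $\lambda=w(0)$. The two event densities are $f$ and $\rho fS^{\rho-1}$. As in Step 1 above, a single measure $K$, with atom $k>0$ at zero, carries both to their primed versions, and $G=G'*K$. Values at zero give $\lambda'=k\lambda$ and $\rho'=\rho$.

Put $U=1-S^{\rho-1}=(\rho-1)\lambda t(1+o(1))$. Then $f'U'=K*(fU)$. Slopes at zero give $\lambda'^2=k\lambda^2$, so $k=1$. With $\mu(t)=K((0,t])$,
$$\Delta f=\mu*df,\qquad U\Delta f+f'\Delta U=\mu*d(fU).$$

Put $y=|\Delta f|+|\mu|$ and $N=\sup_{(0,t]}y$. Near zero these equations read
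$$\Delta f=\lambda\mu+o(1)N,\qquad \Delta f+\mathcal J_1\Delta f=\lambda\mathcal J_1\mu+o(1)N .$$
So $N=o(1)N$, and $y=0$ near zero. Away from zero, $|U|$ is bounded below. The two equations then give $y\le C\,\nu*y$ as in Lemma 15, and Lemma 13(b) gives $y=0$. ∎

### A.5 Proof of Theorem 5

All constants here are uniform over $\Theta$. Put $\varepsilon=\sum_A\|R_A\|_T$. We may assume that $\varepsilon$ is below a small constant, since the loss is bounded.

With $K=d\varphi_\emptyset*(d\varphi'_\emptyset)^{-1}$,
$$K*\varphi_A'-\varphi_A=-(d\varphi'_\emptyset)^{-1}*R_A .$$
Replace $M_j'$ by $K*M_j'$. By Lemma 13(a), this only enlarges $L$, and now $\|\Delta\varphi_A\|_T+\|\Delta\psi_A\|_T\le C\varepsilon$.

**Causes $0,\dots,3$.** On $[0,t_0)$ these hazards are constant. So, for $A\subseteq\{1,2,3\}$,
$$\varphi_A+\Big(\sum_{j\in\bar A}\lambda_j\Big)\int_0^t\varphi_A=\sum_{j\in\bar A}\lambda_jm_j .\tag{A.6}$$
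Put $\Psi_A=\int_0^t\psi_A$. The alternating sum of (A.6) over the subsets of $\{j,k\}$ eliminates the right side:
$$\psi_{jk}+(\lambda_0+\lambda_j+\lambda_k)\Psi_{jk}-\lambda_j\Psi_k-\lambda_k\Psi_j=0 .$$
Subtracting this from its primed version gives
$$\big\|(\Delta\lambda_0+\Delta\lambda_j+\Delta\lambda_k)\Psi_{jk}-\Delta\lambda_j\Psi_k-\Delta\lambda_k\Psi_j\big\|_{t_0}\le C\varepsilon .\tag{A.7}$$
By (A.1), uniformly over $\Theta$,
$$\Psi_j=-\pi_jt+O(t^2),\qquad \Psi_{jk}=-\tfrac12(\pi_j\lambda_k+\pi_k\lambda_j)t^2+O(t^3).$$

Let $U=\max_{1\le j\le3}|\Delta\lambda_j|$. Since $\|\Psi_{jk}\|_{t_0}\ge c$, (A.7) gives $|\Delta\lambda_0|\le C(\varepsilon+U)$. Restricting (A.7) to $[0,t]$ then gives, for each pair,
$$t^2\Big|\frac{\Delta\lambda_j}{\pi_j}+\frac{\Delta\lambda_k}{\pi_k}\Big|\le C(\varepsilon+t^3U).$$
Hence $t^2U\le C(\varepsilon+t^3U)$. A small fixed $t$ yields $U+|\Delta\lambda_0|\le C\varepsilon$.

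Now (A.6) with $|A|\le1$ gives $\|y\|_{t_0}\le C\varepsilon$, and Lemma 15(a) gives $\|y\|_T\le C\varepsilon$. Since $w_0=a_0/S_0$ and $w_j=a_j/(S_0S_j)$, (A.3) gives $\|\Delta w_j\|_T\le C\varepsilon$ for $j\le3$.

**A cause $k\ge4$: alignment.** Replace $w_0',w_1',M_0',M_1'$ by their unprimed versions. By (A.2), this changes $\psi_k'$ and $\psi'_{1k}$ by $O(\varepsilon)$ in $L^1$. By symmetry, assume $s_k\le s_k'$. We may also assume $s_k<T_1$, since otherwise both hazards vanish on $[0,T_1)$.

For a small constant $t_1\le\min(t_0,T-T_1)$, we have $|\psi_k|\ge c$ on $[s_k,s_k+t_1)$. On the other hand, $\psi_k'=0$ before $s_k'$. As $\varepsilon$ is small, this forces $s_k'-s_k\le C\varepsilon$.

Shift $w_k'$ to the left by this amount. By bounded variation, $w_k'$, $\psi_k'$ and $\psi'_{1k}$ change by $O(\varepsilon)$ in $L^1$. The models are now aligned at $k$.

**A cause $k\ge4$: the initial level.** In the shifted time, put $\alpha=\Delta a_k(0)$. On $[0,t_1)$ both hazards of cause $k$ are constant, so
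$$\Delta a_k=\alpha(1+O(t)),\qquad a_k=a_k(0)(1+O(t)),\qquad ct|\alpha|\le|\Delta F_k|\le Ct|\alpha| .$$
Put $\mu=\Delta m_k+g_k'\alpha/a_k(0)$. Then (A.2) becomes
$$\Delta(M_k*u)=\mu*du+\Big[M_k'*\Delta u-\frac{g_k'\alpha}{a_k(0)}u\Big].$$
The bracket is $O(t|\alpha|)$ for $u=a_k$, and $O(t^2|\alpha|)$ for $u=a_kE$.

The first line of (A.4) and Lemma 13(a) give $\|\mu\|_t\le C(\varepsilon+t^2|\alpha|)$. The second line gives
$$g_1a_1\Delta F_k=-\Delta\chi-\mu*d(a_kE)+O(t^2|\alpha|).$$
Here $g_1a_1\ge c$, and $d(a_kE)$ has total variation $O(t)$ on $[0,t]$. Taking $L^1$ norms on $[0,t]$,
$$t^2|\alpha|\le C(\varepsilon+t^3|\alpha|).$$
A small fixed $t$ yields $|\alpha|\le C\varepsilon$, and so $\|y_k\|_{t_1}\le C\varepsilon$. Lemma 15(b) gives $\|y_k\|_{T-s_k}\le C\varepsilon$, which bounds $\Delta w_k$ as before. ∎

### A.6 Proof of Theorem 6

**Noise.** Put
$$\Xi=\max_{A,b}\sqrt{nb}\,\big\|\kappa_b*(\widehat H_A-h_A\,dt)\big\|_{L^2(\mathbb R)} .$$
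Fix $A$ and $b$. Let $X_i=\kappa_b(\cdot-Y_i)1_{\{Y_i<T\}}$ and $\xi_i=X_i-\mathbb EX_i$. The square of the corresponding term of $\Xi$ is
$$\frac bn\sum_i\|\xi_i\|_{L^2}^2+U_{A,b},\qquad U_{A,b}=\frac bn\sum_{i\ne l}\langle\xi_i,\xi_l\rangle .$$
The first part is at most $4\|\kappa\|_{L^2}^2$. The second is a degenerate $U$-statistic. Since $h_A\le(d+1)L$,
$$\mathbb EU_{A,b}^2\le2b^2\,\mathbb E\langle X_1,X_2\rangle^2\le C\,\mathbb P\big(|Y_1-Y_2|\le b,\ Y_1,Y_2<T\big)\le Cb .$$
The sum of $\sqrt b$ over dyadic $b\le1$ is finite. Hence $\mathbb E\,\Xi^2\le C$.

The measures $d\varphi_A'$ have bounded total variation on $\Theta$. By (3.2) and Young's inequality, each term of $Q$ differs from $\sqrt{nb}\,\|\kappa_b*G*R_A\|_{L^2[0,T)}$ by at most $C\,\Xi$. At the truth, $R_A=0$. So the residuals $\widehat R_A$ of the estimator satisfy, for all $A$ and all dyadic $b\in[1/n,1]$,
$$\|\kappa_b*G*\widehat R_A\|_{L^2[0,T)}\le C(1+\Xi)/\sqrt{nb}.\tag{A.8}$$

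**Deconvolution.** By the Paley–Wiener theorem, a function that is analytic and bounded by $B$ on $\operatorname{Re}p>1$ is the Laplace multiplier of a causal operator of norm at most $B$ on $L^2([0,\infty),e^{-2t}dt)$.

Since $\kappa$ is smooth, $|\widetilde\kappa(q)|\le C|q|^{-\beta}$ for $\operatorname{Re}q\ge0$. So $\widetilde\kappa(bp)/\widetilde G(p)$ is such a function, with $B=Cb^{-\beta}$. Its operator maps $\kappa_b*G*\widehat R_A$ to $\kappa_b*\kappa_b*\widehat R_A$. By causality and (A.8),
$$\|\kappa_b*\kappa_b*\widehat R_A\|_T\le C(1+\Xi)\,b^{-\beta-1/2}n^{-1/2}.$$

The measure $d\widehat R_A$ is a difference of two convolutions of bounded measures, so its total variation is at most $C$. Therefore
$$\|\widehat R_A-\kappa_b*\kappa_b*\widehat R_A\|_T\le Cb .$$
Choose $b$ within a factor of two of $n^{-1/(2\beta+3)}$, take expectations, and apply Theorem 5.

**General $G$.** By Helly's theorem, the $\widehat R_A$ lie in a fixed compact subset of $L^1[0,T)$. The map $R\mapsto\kappa*G*R$ into $L^2[0,T)$ is continuous, and it is injective by Titchmarsh's theorem. Its inverse on the image of that compact set is therefore continuous. By (A.8) with $b=1$, $\|\widehat R_A\|_T\to0$ in probability. Theorem 5 and the boundedness of the loss finish the proof. ∎

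### A.7 Proof of Theorem 7

We use Assouad's lemma [20] in the following form. Suppose a family is indexed by $\omega\in\{0,1\}^N$, and that on the $i$th of $N$ disjoint cells the target depends only on $\omega_i$, its two versions being at $L^1$ distance at least $\alpha$. If neighboring laws have Kullback–Leibler divergence at most $1/2$, then the minimax $L^1$ risk is at least $N\alpha/8$.

Let $N=\lceil n^{1/(2\beta+3)}\rceil$, $b=(T_1-t_0)/N$ and $r_i=t_0+ib$ for $0\le i<N$. Let $\phi$ be the $\lceil\beta\rceil$th derivative of a nonzero smooth function supported in $(0,1)$. Set $w_j\equiv1$ for $j\ne2$, and define $w_2$ through
$$S_2(t)=e^{-t}\Big(1+\epsilon b^2\sum_i\omega_i\,\phi\big((t-r_i)/b\big)\Big).$$
Then $|w_2-1|\le C\epsilon b$ and $\mathrm{TV}(w_2)\le C\epsilon$. So $w\in\mathcal W$ for a small constant $\epsilon$. On each cell, the two versions of $w_2$ are at distance at least $c\epsilon b^2$.

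Flipping $\omega_i$ affects only types with $2\in A$. It changes each $w_jS_{\bar A}$ by
$$u(t)=\pm\epsilon b\,e^{-|\bar A|t}\,\phi_j\big((t-r_i)/b\big),$$
where $\phi_j=b\phi$ for $j\ne2$ and $\phi_2=b\phi-\partial\phi$. Smoothness and the vanishing moments of $\phi$ give $|\widetilde\phi_j(q)|\le C|q|^\beta/(1+|q|)$ for $\operatorname{Re}q\ge0$. Consequently,
$$|\widetilde G(i\xi)\widetilde u(i\xi)|\le\frac{C\epsilon b^{\beta+2}}{1+b|\xi|}.$$
Plancherel's theorem and $G_j=G*M_j$ give $\|G_j*u\|^2_{L^2[0,T)}\le C\epsilon^2b^{2\beta+3}$.

The density of a listing labelled with cause $j$ is $G_j*(w_jS_{\bar A})$. It is unchanged before $t_0$, and on $[t_0,T)$ it is at least $c\,G_j([0,t_0])$. This is positive, because $G=G_j*M_j^{-1}$ has $0$ in its support. The probability of no listing is at least $S_{\bar A}(T)\ge c$, and it changes by at most $C\epsilon b^{\beta+3/2}$.

The $\chi^2$ divergence per site is therefore at most $C\epsilon^2b^{2\beta+3}$. The Kullback–Leibler divergence of the whole sample is at most $C\epsilon^2nb^{2\beta+3}$, which is at most $1/2$ for small $\epsilon$. Assouad's lemma bounds the risk below by $cN\epsilon b^2\ge c'n^{-1/(2\beta+3)}$. ∎
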